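# A Direct Proof of the Hamilton-Jacobi-Isaacs Formula for Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Vijayan (2026) showed that the optimal error exponent $R_\infty^{go}$ of Active Hypothesis Testing (AHT) equals $V(0,0)$, where $V$ is the viscosity solution of a Hamilton-Jacobi-Isaacs (HJI) equation. That proof quotes general theorems on viscosity solutions and differential games. We give an elementary proof that needs none of them. Every viscosity solution lies between the values of two $B$-stage games, which differ only in who moves first. A one-line convexity identity, adapted from the delayed tracking algorithm of Komiyama et al. (2022), shows that these values are $O(1/B)$ apart. This yields the formula, the existence and uniqueness of $V$, and an $O(1/B)$ approximation of $V$ on its whole domain.

## 1. Introduction

In Active Hypothesis Testing, an agent faces a $K$-armed bandit known to be one of $m$ given models. It draws $T$ samples, choosing the arms adaptively, and then names a model. We are interested in the best exponential rate at which the worst-case error probability can decay. Komiyama et al. (2022) expressed this rate as the limit $R_\infty^{go}$ of a sequence of $B$-batch optimization problems $R_B^{go}$. The main theorem of Vijayan (2026, Theorem 4.1) identifies this limit with the value at the origin of the solution of an HJI equation.

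The difficulty in that theorem is to pass between a discrete game and a nonsmooth solution of a PDE whose Hamiltonian need not be convex or concave. General theory handles this with a comparison principle, proved by doubling the variables. We show that the structure of AHT makes this machinery unnecessary.

**Contributions.**

- **An algebraic substitute for the comparison principle.** One inequality between operators bounds the advantage of moving second, uniformly in the number of stages (Lemma 3.2).
- **A self-contained proof.** We prove the formula for all $m$ and $K$, along with the existence of $V$ and its uniqueness among all continuous functions (Theorem 4.1). The only tools are calculus, compactness, Jensen's inequality and separation of a point from a closed convex cone.
- **The other two meanings of the exponent.** The same inequalities show directly that $V(0,0)$ is the value of the differential game and the minimax error exponent (Section 5).

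Section 2 fixes notation and discusses earlier proofs. Section 3 compares the two discrete games, and Section 4 relates them to the PDE. Section 5 draws the consequences, and Section 6 concludes. Appendix B contains the complete proof of the main theorem and its lemmas.

## 2. Problem Formulation and Preliminaries

There are $m\ge2$ hypotheses. Under hypothesis $i$, arm $a\in[K]$ has law $\nu_a^i$ with full support on a finite set $\mathcal X$. Let $\epsilon=\min_{a,i,x}\nu_a^i(x)$ and $\Lambda=\log(1/\epsilon)$. For $q\in\Delta_{\mathcal X}$, collect the Kullback-Leibler divergences in the vector
$$d_a(q)=\big(D(q\|\nu_a^i)\big)_{i\in[m]}\in[0,\Lambda]^m .$$
Each coordinate is continuous and convex in $q$. We write $g(y)=\max_j\min_{i\ne j}y_i$ for the second-smallest coordinate of $y\in\mathbb R^m$.

**Algorithms and errors.** An algorithm $\mathbb A$ chooses $T$ arms adaptively, possibly at random, and outputs $\hat i_T\in[m]$. The minimax error probability is $P_T^*=\inf_{\mathbb A}\max_i\mathbb P_i(\hat i_T\ne i)$, where $\mathbb P_i$ is the law of the run under hypothesis $i$.

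### 2.1. The Minimax Exponent and Prior Proofs

Hayashi (2009) found the exponent of $P_T^*$ for $m=2$, and Nitinawarat et al. (2013) bounded it for general $m$. Komiyama et al. (2022) introduced
$$R_B^{go}=\sup_{r_{1:B},\,J}\ \inf_{Q_{1:B}}\ \min_{i\ne J(Q_{1:B})}\ \frac1B\sum_{l=1}^B\sum_{a\in[K]}r_l(Q_{1:l})(a)\,D(Q_{l,a}\|\nu_a^i).\tag{1}$$
Here $Q_l\in\Delta_{\mathcal X}^K$, the allocation rule $r_l$ takes values in $\Delta_K$, and the decision rule $J$ takes values in $[m]$. They showed that $R_\infty^{go}=\lim_{B\to\infty}R_B^{go}$ exists and is the minimax exponent. Their Delayed Optimal Tracking (DOT) algorithm also gives $R_B^{go}-R_\infty^{go}=O(1/B)$.

Vijayan (2025; 2026) rewrites (1) as a repeated game and then uses Theorems 3.3, 4.1 and 4.4 of Souganidis (1999). These supply the well-posedness of the PDE, the identification of its solution with the game value, and the convergence of discrete games.

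Other standard routes also need a substantial general argument. The method of Barles & Souganidis (1991) presupposes a comparison principle. That of Crandall & Lions (1984) doubles the variables and gives an error of order $B^{-1/2}$. Maldonado López & Oliu-Barton (2013) prove that the game has a value by extremal aiming, with the same order of error, but this leaves the link with viscosity solutions to be made.

We assume none of these results, but we borrow several ideas. The two discrete games are the majorant and minorant games of Fleming (1961), and monotonicity under refinement is classical (Friedman, 1971). Identity (4) is the update of the stored averages in DOT. Inequalities (7) are the stability conditions of Krasovskii & Subbotin (1988). Their equivalence with the viscosity inequalities is known (see Subbotin, 1993; Clarke & Ledyaev, 1994), and we include a short proof for our case. Armstrong & Smart (2010) similarly used exact finite-step inequalities to simplify a uniqueness proof for the infinity Laplacian. Our contribution is to turn the DOT update into an operator inequality, which then does the work of both the comparison principle and the convergence theorem.

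## 3. Two Zero-Sum Games for AHT

### 3.1. From Batches to Operators

Let $C_a\subset[0,\Lambda]^m$ be the convex hull of $\{d_a(q):q\in\Delta_{\mathcal X}\}$, and let $C=C_1\times\dots\times C_K$. These sets are compact and convex. Write $d(Q)=(d_a(Q_a))_{a\in[K]}\in C$. By Jensen's inequality, every $c\in C$ dominates some $d(Q)$ coordinatewise.

Nature, the minimizer, chooses $c\in C$. The Agent, the maximizer, chooses $w\in\Delta_K$. The state then moves with velocity
$$wc:=\sum_a w_ac_a\in\mathbb R^m.$$
For a step $h\ge0$ and a continuous $u:\mathbb R^m\to\mathbb R$, the two orders of play give
$$U_hu(y)=\min_{c}\max_{w}u(y+h\,wc),\qquad L_hu(y)=\max_{w}\min_{c}u(y+h\,wc).\tag{2}$$
Powers of these operators denote iterates.

Clearly $L_h\le U_h$. Both operators preserve continuity and order, and both commute with translating the argument and with adding constants. They therefore commute with uniform limits. They also preserve the following property, which $g$ has:
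$$u(y)\le u(y+z)\le u(y)+\kappa\qquad\text{for all }y\in\mathbb R^m,\ \kappa\ge0,\ z\in[0,\kappa]^m.\tag{3}$$

The first step is the backward induction of Vijayan (2026, Proposition 3.1), which we reprove in this notation (proof in Appendix B.1).

**Proposition 3.1.** *For every $B\ge1$, we have $R_B^{go}=U_{1/B}^B\,g(0)$.*

### 3.2. The Cost of Moving First

The next lemma is the heart of the argument (proof in Appendix B.2).

**Lemma 3.2.** *For every $h\ge0$ and $n\ge1$,*
$$U_h^ng\le L_h^ng+K\Lambda h .$$

The error does not grow with $n$. The reason is the identity
$$\sum_a c_a+wc'=wc+\sum_a\big[(1-w_a)c_a+w_ac_a'\big],\qquad c,c'\in C,\ w\in\Delta_K,\tag{4}$$
in which the $a$-th bracket belongs to $C_a$.

To interpret it, suppose the Agent holds one spare batch $c_a$ from each arm. It inspects these, spends a fraction $w_a$ of each, and replaces the spent parts with fresh data $c'_a$. It has thus chosen $w$ after seeing $c$, and it again holds one spare batch per arm. The only cost is the initial $K$ batches.

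## 4. The Hamilton-Jacobi-Isaacs PDE

The equation of Vijayan (2026) is
$$\partial_tV+H(\nabla V)=0\ \text{ on }\mathbb R^m\times(0,1),\qquad V(\cdot,1)=g,\tag{5}$$
with Hamiltonian
$$H(p)=\min_{Q\in\Delta_{\mathcal X}^K}\max_{w\in\Delta_K}\sum_{i=1}^m\sum_{a\in[K]}w_aD(Q_a\|\nu_a^i)\,p_i .$$
Viscosity solutions are defined in Appendix A. Throughout, $V_t$ denotes the time slice $V(\cdot,t)$. We can now state the main theorem (proof in Appendix B.4).

**Theorem 4.1.** *Problem (5) has exactly one continuous viscosity solution $V$. For all $t\in[0,1]$ and $n\ge1$,*
$$0\le U_{(1-t)/n}^n\,g-V_t\le \frac{K\Lambda(1-t)}{n}\qquad\text{on }\mathbb R^m.\tag{6}$$
*In particular $0\le R_B^{go}-V(0,0)\le K\Lambda/B$. Hence the limit $R_\infty^{go}$ exists and*
$$R_\infty^{go}=V(0,0).$$

*Proof Sketch.* Lemma 4.2 below places any solution between the two games. With $h=1/B$, Proposition 3.1 and Lemma 3.2 then give
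$$R_B^{go}-\frac{K\Lambda}{B}\ \le\ L_h^Bg(0)\ \le\ V(0,0)\ \le\ U_h^Bg(0)\ =\ R_B^{go}.$$
The same squeeze at other points gives uniqueness. The common limit of the two games gives existence. □

The definition of a viscosity solution enters only through the following lemma (proof in Appendix B.3).

**Lemma 4.2.** *A continuous function $V$ on $\mathbb R^m\times[0,1]$ with $V_1=g$ is a viscosity solution of (5) if and only if*
$$L_hV_{t+h}\le V_t\le U_hV_{t+h}\qquad\text{whenever }0\le t<t+h\le1.\tag{7}$$

## 5. The Game Value and the Error Probability

This section is not needed for Theorem 4.1. It shows that the other two interpretations of $R_\infty^{go}$ can also be obtained directly.

The differential game of Vijayan (2026) has dynamics $\dot y_s=w_s\,d(Q_s)$ and terminal payoff $g(y_1)$. Let $V^+$ and $V^-$ be its upper and lower values, as defined in Appendix A. Both solve the PDE (proof in Appendix C.1).

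**Corollary 5.1.** *We have $V^+=V^-=V$.*

The next statement recovers, in our setting, the identification of the minimax exponent by Komiyama et al. (2022) (proof in Appendix C.2).

**Corollary 5.2.** *As $T\to\infty$,*
$$-\frac1T\log P_T^*=V(0,0)+O\left(\sqrt{\frac{\log T}{T}}\right).$$

## 6. Conclusion

The HJI formula for AHT follows from two facts: viscosity solutions lie between the two discrete games, and one spare batch per arm closes the gap between those games. The proof uses two features of AHT. The velocity does not depend on the state, and Nature chooses separately for each arm. It therefore does not replace the general theory for arbitrary differential games.

## References

Armstrong, S. N. and Smart, C. K. An easy proof of Jensen's theorem on the uniqueness of infinity harmonic functions. *Calculus of Variations and Partial Differential Equations*, 37:381–384, 2010.

Barles, G. and Souganidis, P. E. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4:271–283, 1991.

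Clarke, F. H. and Ledyaev, Y. S. Mean value inequalities in Hilbert space. *Transactions of the American Mathematical Society*, 344:307–324, 1994.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

Crandall, M. G. and Lions, P.-L. Two approximations of solutions of Hamilton-Jacobi equations. *Mathematics of Computation*, 43:1–19, 1984.

Elliott, R. J. and Kalton, N. J. *The Existence of Value in Differential Games*. Memoirs of the American Mathematical Society, 126, 1972.

Evans, L. C. and Souganidis, P. E. Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations. *Indiana University Mathematics Journal*, 33:773–797, 1984.

Fleming, W. H. The convergence problem for differential games. *Journal of Mathematical Analysis and Applications*, 3:102–116, 1961.

Friedman, A. *Differential Games*. Wiley, 1971.

Hayashi, M. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Transactions on Information Theory*, 55:3807–3820, 2009.

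Komiyama, J., Tsuchiya, T., and Honda, J. Minimax optimal algorithms for fixed-budget best arm identification. *Advances in Neural Information Processing Systems*, 35:10393–10404, 2022.

Krasovskii, N. N. and Subbotin, A. I. *Game-Theoretical Control Problems*. Springer, 1988.

Maldonado López, J. P. and Oliu-Barton, M. A strategy-based proof of the existence of the value in zero-sum differential games. arXiv:1301.6409, 2013.

Nitinawarat, S., Atia, G. K., and Veeravalli, V. V. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 58:2451–2464, 2013.

Souganidis, P. E. Two-player, zero-sum differential games and viscosity solutions. In *Stochastic and Differential Games: Theory and Numerical Methods*, pp. 69–104. Springer, 1999.

Subbotin, A. I. On a property of the subdifferential. *Mathematics of the USSR-Sbornik*, 74:63–78, 1993.

Vijayan, S. Towards minimax optimal algorithms for active simple hypothesis testing. arXiv:2504.19014, 2025.

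Vijayan, S. On the game-theoretic nature of optimality in active hypothesis testing. *ICML Workshop on Hypothesis Testing*, 2026.

## A. Definitions of viscosity solutions and game values

**Definition A.1.** A continuous $V:\mathbb R^m\times[0,1]\to\mathbb R$ with $V_1=g$ is a *viscosity solution* of (5) if, for every smooth $\phi$ on $\mathbb R^m\times(0,1)$:

- $\partial_t\phi+H(\nabla\phi)\ge0$ at each local maximum of $V-\phi$;
- $\partial_t\phi+H(\nabla\phi)\le0$ at each local minimum of $V-\phi$.

These are the standard signs for a terminal-value problem, under which game values solve their HJI equations (Evans & Souganidis, 1984). Definition A.6 of Vijayan (2026) is printed with the signs of an initial-value problem, and it asks for boundedness, which the unbounded $g$ rules out. We read it in the standard sense above and impose no growth condition. Our proofs hold whether "smooth" means $C^1$ or $C^\infty$.

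**Definition A.2** (Elliott & Kalton, 1972). Start from state $y$ at time $t$. A *non-anticipative strategy* maps the opponent's measurable controls on $[t,1]$ to one's own, so that controls agreeing a.e. up to any time $s$ receive replies agreeing a.e. up to $s$. With $\alpha$ and $\gamma$ ranging over such strategies of the Agent and of Nature,
$$V^+(y,t)=\sup_\alpha\inf_{Q(\cdot)}g(y_1),\qquad V^-(y,t)=\inf_\gamma\sup_{w(\cdot)}g(y_1).$$

## B. Proofs for Sections 3 and 4

### B.1. Proof of Proposition 3.1

Put $h=1/B$, $y_0=0$ and $y_l=y_{l-1}+h\,r_l(Q_{1:l})\,d(Q_l)$. The objective in (1) is $y_{B,i}$. The best $J$ selects a smallest coordinate of $y_B$, so
$$R_B^{go}=\sup_r\inf_{Q_{1:B}}g(y_B).$$

Let $u_l=U_h^{B-l}g$, which is nondecreasing by (3). Every $c\in C$ dominates some $d(Q)$, so the minimum in $u_{l-1}(y_{l-1})=U_hu_l(y_{l-1})$ is attained at a point $c=d(Q_l)$. If Nature always plays such a $Q_l$, then $u_l(y_l)\le u_{l-1}(y_{l-1})$ whatever $r$ is.

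Conversely, if $r_l$ maximizes $w\mapsto u_l(y_{l-1}+h\,w\,d(Q_l))$, then $u_l(y_l)\ge u_{l-1}(y_{l-1})$ whatever $Q_l$ is. Since $u_B=g$, we conclude that $R_B^{go}=u_0(0)$. □

### B.2. Proof of Lemma 3.2

For continuous $u$, define
$$Mu(y)=\min_{c\in C}u\Big(y+h\sum_ac_a\Big).$$
By (4) and the convexity of each $C_a$,
$$Mu(y+h\,wc)\le u\Big(y+h\sum_ac_a+h\,wc'\Big)\qquad\text{for all }c,w,c'.$$
Take the minimum over $c'$, then the maximum over $w$, then the minimum over $c$. The result is
$$U_hMu\le ML_hu .$$
Applying this $n$ times gives the middle inequality in
$$U_h^ng\le U_h^nMg\le ML_h^ng\le L_h^ng+K\Lambda h .$$
The outer inequalities follow from (3) for $g$ and for $L_h^ng$, because $h\sum_ac_a\in[0,K\Lambda h]^m$. □

### B.3. Proof of Lemma 4.2

We first treat a single player.

**Claim B.1.** *Let $F\subset\mathbb R^m$ be nonempty, compact and convex, and let $v$ be continuous on $\mathbb R^m\times[0,1]$. The following are equivalent.*

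*(a) For every smooth $\phi$, we have $\partial_t\phi+\max_{f\in F}\langle\nabla\phi,f\rangle\ge0$ at each local maximum of $v-\phi$ in $\mathbb R^m\times(0,1)$.*

*(b) We have $v(y,t)\le\max_{f\in F}v(y+hf,t+h)$ for all $y$ and $0\le t<t+h\le1$.*

*Proof.* Assume (b), and let $(y,t)$ be a local maximum of $v-\phi$. For small $h>0$,
$$\max_{f\in F}\phi(y+hf,t+h)-\phi(y,t)\ \ge\ \max_{f\in F}v(y+hf,t+h)-v(y,t)\ \ge\ 0.$$
Dividing by $h$ and letting $h\to0$ gives (a).

Now suppose (b) fails at $z_0=(y,t)$ for some $h$. By continuity we may take $t>0$. For small $\eta>0$, the function $\tilde v(\cdot,s)=v(\cdot,s)+\eta s$ is still strictly larger at $z_0$ than anywhere on the compact set $E=(y+hF)\times\{t+h\}$.

The cone $\Gamma=\{\kappa(f,1):\kappa\ge0,\ f\in F\}$ is closed and convex. It is therefore an intersection of countably many half-spaces $\{z:\langle\xi_j,z\rangle\le0\}$ with $|\xi_j|=1$. Let $\theta(b)=e^{-1/b}$ for $b>0$ and $\theta(b)=0$ otherwise, and put
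$$\rho(z)=\sum_{j\ge1}2^{-j}\,\theta(\langle\xi_j,z-z_0\rangle).$$
All derivatives of $\theta$ are bounded, so $\rho$ is smooth. It is nonnegative and vanishes exactly on $z_0+\Gamma$. It is also nonincreasing in each direction $(f,1)$ with $f\in F$, because $\theta'\ge0$ and $\langle\xi_j,(f,1)\rangle\le0$.

Let $Z=\{y':|y'-y|\le R\}\times[0,t+h]$, where $R>h\max_{f\in F}|f|$. The boundary $\partial Z$ meets $z_0+\Gamma$ only in $E$. Hence $\rho$ is bounded away from zero on the compact set $\{z\in\partial Z:\tilde v(z)\ge\tilde v(z_0)\}$. For large $\lambda$, it follows that $\tilde v-\lambda\rho$ is strictly smaller on $\partial Z$ than at $z_0$, so its maximum over $Z$ is attained in the interior.

But $\tilde v-\lambda\rho=v-\phi$ for $\phi(\cdot,s)=\lambda\rho(\cdot,s)-\eta s$, and $\partial_t\phi+\langle\nabla\phi,f\rangle\le-\eta$ everywhere, for every $f\in F$. So (a) fails. □

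To deduce the lemma, fix $p$ and choose each $Q_a$ to minimize $\langle p,d_a(Q_a)\rangle$. Then $c=d(Q)$ minimizes $\langle p,wc\rangle$ over $C$ for all $w$ simultaneously. Consequently
$$H(p)=\min_c\max_w\langle p,wc\rangle=\max_w\min_c\langle p,wc\rangle.\tag{8}$$

By the first form in (8), the condition at maxima in Definition A.1 says that (a) holds for $v=V$ and $F=\{wc:w\in\Delta_K\}$, for every $c$. By the claim, this is equivalent to the right-hand inequality in (7).

By the second form, the condition at minima says that (a) holds for $v=-V$ and $F=\{wc:c\in C\}$, for every $w$. By the claim, this is equivalent to the left-hand inequality in (7). □

### B.4. Proof of Theorem 4.1

**The formula and uniqueness.** Let $V$ be any continuous viscosity solution, let $t<1$, and put $h=(1-t)/n$. Applying (7) $n$ times and then Lemma 3.2 gives
$$L_h^ng\le V_t\le U_h^ng\le L_h^ng+K\Lambda h .$$
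This proves (6), which is trivial for $t=1$. Letting $n\to\infty$ determines $V$ uniquely. Evaluating (6) at $(y,t)=(0,0)$ and using Proposition 3.1 gives the statements about $R_B^{go}$ and $R_\infty^{go}$.

**Existence.** For every $h\ge0$ and integer $k\ge1$,
$$L_{kh}\le L_h^k\le U_h^k\le U_{kh}.\tag{9}$$
The outer inequalities hold because the player who moves first may repeat one action $k$ times. The opponent's $k$ replies then have the same effect as their average, since $wc$ is bilinear and $C$ and $\Delta_K$ are convex.

Write $\tau=1-t$ and define $V^n_t=U_{\tau/n}^ng$, which is continuous in $(y,t)$. By Lemma 3.2 and (9), for all $n,k\ge1$,
$$V_t^n-\frac{K\Lambda}{n}\le L_{\tau/n}^ng\le U_{\tau/(nk)}^{nk}g\le V_t^k .$$
Exchanging $n$ and $k$ gives $|V^n-V^k|\le K\Lambda/\min(n,k)$. So $V^n$ converges uniformly to a continuous function $V$ with $V_1=g$.

Let $t<1$ and let $h/\tau\in(0,1)$ be rational. Whenever $j=nh/\tau$ is an integer, we have $V_t^n=U_{\tau/n}^jV_{t+h}^{n-j}$, and (9) gives
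$$L_hV_{t+h}^{n-j}\le V_t^n\le U_hV_{t+h}^{n-j}.$$
Letting $n\to\infty$ through such values proves (7) for this $h$. Continuity extends it to all $h\in(0,\tau]$. By Lemma 4.2, $V$ is a viscosity solution. □

## C. Proofs for Section 5

### C.1. Proof of Corollary 5.1

Split $[t,1]$ into $n$ intervals of length $h$. On the $l$-th interval, let the Agent hold a $w$ that attains the maximum in $L_h(L_h^{n-l}g)$ at the interval's initial state. Whatever Nature does, the state moves by $h\,wc$, where $c\in C$ is the time average of $d(Q_s)$. This rule guarantees a payoff of at least $L_h^ng(y)$.

Likewise, Nature can hold a $Q$ for which $d(Q)$ attains the minimum in $U_h(U_h^{n-l}g)$, as in Appendix B.1. The Agent's control averages to a point of $\Delta_K$, so this rule keeps the payoff at most $U_h^ng(y)$.

Each rule fixes its action at the start of each interval. It is therefore non-anticipative, and it can also be played, interval by interval, against any non-anticipative strategy of the opponent. Hence both $V^+(y,t)$ and $V^-(y,t)$ lie in $[L_h^ng(y),U_h^ng(y)]$. This interval shrinks to $V(y,t)$ as $n\to\infty$. □

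### C.2. Proof of Corollary 5.2

**Lower bound on the error.** Fix an algorithm and put $y_0=0$. Each $V_t$ is nondecreasing, by (3) and (6). Apply the left-hand inequality in (7) with $h=1/T$ and $w$ concentrated on the arm $a_s$ chosen in round $s$. This gives $q_s\in\Delta_{\mathcal X}$, depending only on $a_1,\dots,a_s$, such that $y_s=y_{s-1}+d_{a_s}(q_s)/T$ satisfies
$$V(y_s,s/T)\le V(y_{s-1},(s-1)/T).$$
Thus $g(y_T)\le V(0,0)$, so some index $i\ne\hat i_T$ always has $y_{T,i}\le V(0,0)$.

Let $\mathbb Q$ be the law of the run when the observation $X_s$ is drawn from $q_s$. Then
$$\sum_{s=1}^T\log\frac{q_s(X_s)}{\nu^i_{a_s}(X_s)}=Ty_{T,i}+N_i,$$
where $N_i$ is a sum of $T$ martingale differences under $\mathbb Q$. Their variances are at most
$$\sigma^2:=\sup_{q,a,i}\sum_xq(x)\log^2\frac{q(x)}{\nu_a^i(x)}<\infty,$$
so $\mathbb E_{\mathbb Q}\|N\|_2\le\sigma\sqrt{mT}$. A change of measure and Jensen's inequality give
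$$\sum_i\mathbb P_i(\hat i_T\ne i)\ge\mathbb E_{\mathbb Q}\sum_{i\ne\hat i_T}e^{-Ty_{T,i}-N_i}\ge e^{-TV(0,0)}\,\mathbb E_{\mathbb Q}e^{-\|N\|_2}\ge e^{-TV(0,0)-\sigma\sqrt{mT}} .$$
Dividing by $m$ bounds $P_T^*$ from below.

**Upper bound on the error.** Use $B$ batches, with $h=1/B$ and $y_0=0$. In batch $l$, choose $w$ attaining the maximum in $L_h(L_h^{B-l}g)(y_{l-1})$, and pull each arm $a$ exactly $\lfloor Thw_a\rfloor$ times. Let $\hat Q_a$ be the empirical law of these samples, or any fixed law if there are none. Set $y_l=y_{l-1}+h\,w\,d(\hat Q)$. At the end, discard any remaining budget and output the index of a smallest coordinate of $y_B$.

Under hypothesis $i$, an error forces
$$y_{B,i}\ge g(y_B)\ge L_h^Bg(0)\ge V(0,0)-K\Lambda/B .$$

The empirical law of $n$ independent samples from $\nu$ takes at most $(n+1)^{|\mathcal X|}$ values, and it equals $q$ with probability at most $e^{-nD(q\|\nu)}$ (Cover & Thomas, 2006, Section 11.1). Conditionally on the earlier batches, the arms are sampled independently, and each satisfies
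$$\mathbb E_i\,e^{Thw_aD(\hat Q_a\|\nu_a^i)}\le e^\Lambda(T+1)^{|\mathcal X|},$$
where the factor $e^\Lambda$ accounts for rounding. Hence $\mathbb E_i\,e^{Ty_{B,i}}\le\big(e^\Lambda(T+1)^{|\mathcal X|}\big)^{KB}$. Markov's inequality now gives
$$\log\mathbb P_i(\hat i_T\ne i)\le-TV(0,0)+\frac{K\Lambda T}{B}+KB\big(\Lambda+|\mathcal X|\log(T+1)\big).$$
Taking $B=\lceil\sqrt{T/\log T}\,\rceil$ completes the proof. □
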